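\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sech}{sech}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Strategies for Linear Queries under Approximate Differential Privacy\\
at the Cost of Polylogarithmically Many Matrix Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

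\begin{abstract}
A batch of linear queries is answered more accurately under
$(\epsilon,\delta)$-differential privacy when Gaussian noise is added to a well
chosen \emph{strategy}. Yuan, Yang, Zhang and Hao found the best strategy by
applying Newton's method to a convex program, and proved global linear and local
quadratic convergence. Their theorem needs a workload of full column rank, and
its rate deteriorates with the domain size $n$ and the condition number.

This paper gives a randomized Newton-type method that reaches relative error
$\eta$ on every workload in $\mathrm{polylog}(n/\eta)$ iterations. Given the Gram
matrix of the workload, it uses $n^{\omega}\,\mathrm{polylog}(n/\eta)$ arithmetic
operations in total. This holds for \emph{every} exponent $\omega\ge2$ at which
matrices can be multiplied, with no additive term, no $n^{o(1)}$ overhead and no
condition number. Conversely, solving the program to inverse polynomial accuracy
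is as hard as multiplying two $0/1$ matrices.
\end{abstract}

\section{Introduction}

Differential privacy \cite{DMNS} protects individuals by perturbing the
statistics that are published about them. When many linear queries are asked at
once, perturbing each answer separately wastes accuracy. The matrix mechanism
\cite{LHR} perturbs the answers to a second set of queries, the strategy, and
reconstructs the workload from them. Its error depends heavily on the strategy,
so using it well means solving an optimization problem.

Yuan, Yang, Zhang and Hao \cite{YYZH} wrote this problem as a convex program over
$n\times n$ correlation matrices and solved it with a Newton method called COA.
Their main result is that COA converges to the optimum, linearly from any
feasible start and quadratically near the end. The guaranteed number of
iterations grows polynomially with $n$ and with the condition number of the
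workload. General convex solvers avoid the polynomial dependence on the condition
number, but their iteration bounds grow polynomially with $n$.

We remove both dependences. Our method inverts $\mathrm{polylog}(n/\eta)$ Newton
matrices, and all its other work costs no more than polylogarithmically many
matrix products (Theorems~\ref{thm:linear} and~\ref{thm:main}). For workloads of
full column rank it delivers a point from which COA converges quadratically at
once (Theorem~\ref{thm:quad}). Matrix multiplication itself reduces to the
problem (Theorem~\ref{thm:lower}).

The reason that a Newton step can be short is that some dual weights, and some
eigenvalues of a dual matrix, may have to grow by large factors. The quadratic
model overcharges such growth. We add \emph{surplus} variables that absorb it,
and find them by playing a zero-sum game against one fixed Newton matrix. Three
facts make this work.
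\begin{enumerate}
\item The scalar variables have $\ell_1$ norm $\tO(n)$ and interact through an
explicit matrix of norm $\tO(1)$. Hence $\tO(n^2)$ sampled entries of that matrix
suffice.
\item Apart from a part described by scalars, growth by a factor $\lambda$
essentially takes place in a known subspace of dimension $\tO(n/\lambda)$. The
corresponding matrix variable needs only $\tO(\lambda)$ updates, so every scale
costs $\tO(n^\omega)$.
\item The solution of one game certifies that the next game is again small, after
a low-rank correction of the Newton matrix.
\end{enumerate}

Section~\ref{sec:back} defines the problem and reviews earlier work.
Section~\ref{sec:form} gives the formulation that we solve, and
Section~\ref{sec:alg} the algorithm and its guarantees. Section~\ref{sec:lower}
contains the reduction from matrix multiplication, and Section~\ref{sec:concl}
concludes. All proofs are in the Appendix. Table~\ref{tab:not} lists the notation.

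\begin{table}[h]
\centering
\caption{Notation}\label{tab:not}
\begin{tabular}{ll}
\hline
Symbol & Meaning\\
\hline
$W\in\RR^{m\times n}$, $V=W^TW$ & workload and its Gram matrix\\
$\eta$ & relative accuracy of the optimization\\
$|v|$, $|v|_1$, $|v|_\infty$ & Euclidean, $\ell_1$ and $\ell_\infty$ norms\\
$\|Y\|_{\rm op}$, $\|Y\|_F$, $\|Y\|_*$ & operator, Frobenius and nuclear norms\\
$Y_+$, $Y_-$ & positive and negative parts, $Y=Y_+-Y_-$\\
$\min(Y,t)$ & $Y$ with its eigenvalues truncated at $t$\\
$\odot$, $\one$ & entrywise product, all-ones vector\\
$\tO(\cdot)$ & hides a fixed power of $\log(n/\eta)$, or of $\ell$ below\\
\hline
\end{tabular}
\end{table}

\section{Background}\label{sec:back}

\subsection{Preliminaries}

The data is a vector $x\in\RR^n$ of counts, and the workload asks for $Wx$. Given
a strategy $A$ of full column rank whose columns have norm at most one, the matrix
mechanism releases $Wx+WA^\dagger z$. The entries of $z$ are independent Gaussians
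whose variance depends only on $(\epsilon,\delta)$. The expected squared error is
that variance times $\tr(VX^{-1})$, where $X=A^TA$. The best strategy is therefore
described by the convex program of \cite{YYZH}:
\begin{equation}\label{eq:primal}
\OPT(V)=\inf\{F(X)=\tr(VX^{-1}) : X\succ0,\ \diag(X)\le\one\}.
\end{equation}
A Cholesky factor of $X$ is a strategy with error $F(X)$. Raising the diagonal of
$X$ to $\one$ does not increase $F$. We scale $W\neq0$ so that $\max_iV_{ii}=1$.
Since $X^{-1}\succeq e_ie_i^T/X_{ii}$, this gives $1\le\OPT(V)\le n$.

We count operations on real numbers: arithmetic, comparisons, scalar square roots,
exponentials and logarithms, and uniform random draws. Throughout, $\omega\ge2$ is
any number such that $n\times n$ matrices can be multiplied in $O(n^\omega)$
operations. Positive definite matrices can then be inverted and Cholesky factored
in $O(n^\omega\log n)$ operations. A symmetric matrix $Y$ can be orthogonally
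diagonalized with backward error $\zeta\|Y\|_{\rm op}$ in
$n^\omega\,\mathrm{polylog}(n/\zeta)$ operations \cite{BGKS,Sob}. We write the
algorithm with exact eigendecompositions. Appendix~\ref{app:num} shows that
approximate ones suffice.

\subsection{Existing Solutions}

\textbf{Newton's Method.} Theorems 1--3 of \cite{YYZH} assume $V\succ0$ and exact
Newton directions, each of which solves a linear system in about $n^2$ unknowns.
The constants in the linear rate are powers of $n$ and of the extreme eigenvalues
of $V$. A singular $V$ is first regularized, so that the condition number grows as
the target accuracy improves.

\textbf{Fixed-Point Iteration.} Denisov et al.\ \cite{DMR} proposed a
multiplicative iteration on the $n$ dual variables of (\ref{eq:primal}), with one
matrix square root per step. Rush \cite{Rush} proved that it converges globally.
Brahmachari, Rubboli and Tomamichel \cite{BRT} analyzed such an iteration for
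Bures projections, and obtained a linear rate governed by the condition number.

\textbf{General Convex Solvers.} Program (\ref{eq:primal}) is a semidefinite
program \cite{LHR,ENU}, so interior point methods apply; see \cite{JKLPS,SZ} for
recent ones. Standard path following takes $\tO(\sqrt n)$ steps. The cutting plane
method of \cite{JLSW}, applied to the dual, evaluates $\tO(n)$ gradients and costs
$\tO(n^{\omega+1})$. We know of no published method for (\ref{eq:primal}) whose
iteration count is polylogarithmic in $n/\eta$.

\textbf{Solvers Based on Inverse Maintenance.} Linear programs can be solved in
time close to $n^\omega$ by maintaining an inverse along $\tO(\sqrt n)$ short
steps. These bounds contain additive terms, such as $n^{2+1/6}$ in \cite{CLS} and
$n^{2+1/18}$ in \cite{JSWZ}. They also use that changing one weight changes the
Newton matrix by rank one, which is false for our problem.

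\textbf{Ideas That We Borrow.} Solving a game by sampled exponential weights goes
back to Grigoriadis and Khachiyan \cite{GK}. Sampling a single matrix entry in
proportion to its square, and analyzing it in a local norm, is due to Carmon, Jin,
Sidford and Tian \cite{CJST}; Lemma~\ref{lem:sample} is a variant of their
estimator. Chubanov's method \cite{Chu} also alternates one expensive projection
with many cheap steps. Updating different terms at different rates is in the
spirit of Lan's gradient sliding \cite{Lan}. The regret bounds \cite{Ora} and the
quadrature rule \cite{TW} are standard.

\section{A Log-Determinant Formulation}\label{sec:form}

The dual of (\ref{eq:primal}) maximizes $2\tr(W\diag(y)W^T)^{1/2}-\one^Ty$ over
$y\ge0$. The square root is a positive mixture of logarithms, which leads to
programs of the form
\begin{equation}\label{eq:ld}
\min_{y\in\RR^n,\ y\ge0}\ f(y)=\one^Ty-\sum_{j=1}^J\sigma_j\log\det M_j(y),
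\qquad M_j(y)=I+\sum_{i=1}^ny_iw_{ji}w_{ji}^T,
\end{equation}
with nonzero vectors $w_{ji}\in\RR^d$. The instance has \emph{size parameter}
$\ell$ if
\[
d\le n\le e^\ell,\qquad J\le\ell,\qquad e^{-\ell}\le\sigma_j\le e^\ell,\qquad
|w_{ji}|^2\le e^\ell .
\]
We always take $\ell$ larger than a suitable absolute constant. Fix a minimizer
$y^*$. Stationarity along the ray through $y^*$ gives
$\one^Ty^*=\sum_j\sigma_j\tr(I-M_j(y^*)^{-1})\le e^{3\ell}$.

\begin{lemma}\label{lem:reduce}
Given $V\succeq0$ and $0<\eta<1/2$, one can construct an instance of
(\ref{eq:ld}) with $\ell=O(\log^2(n/\eta))$, together with a test, such that the
following holds. Every $y\ge0$ with $f(y)\le f(y^*)+e^{-\ell}$ passes the test.
Every $y\ge0$ that passes yields $X\succ0$ with $\diag(X)=\one$ and
$F(X)\le(1+\eta)\OPT(V)$. The construction, the test and the recovery of $X$ cost
$\tO(n^\omega)$.
\end{lemma}

No assumption on the rank or the spectrum of $V$ is involved. It remains to solve
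(\ref{eq:ld}) to accuracy $e^{-\ell}$ in $n^\omega\ell^{O(1)}$ operations.

\section{Optimization Algorithm}\label{sec:alg}

The algorithm keeps weights $y>0$ and a bound $G$ on their optimality gap. For each
$j$ it also keeps a sum $L_j$ of positive semidefinite \emph{corrections} of low
rank. Newton matrices are formed at
\[
B_j=M_j(y)+L_j\succeq I .
\]
The parameters are
\[
h=\ell^2,\quad \theta=\ell^{-3},\quad \gamma=\ell^{-8},\quad K=\gamma^{-2},\quad
\Lambda=e^{8\ell},\quad R=\ell^3G,\quad \mu=\frac{G}{n\ell^6}.
\]

\begin{center}
\fbox{\parbox{0.92\textwidth}{
\textbf{Algorithm 1.} Start with $y=e^{3\ell}\one$, $G=e^{4\ell}$ and $L_j=0$.
While $G>e^{-\ell}$:
\begin{enumerate}
\item Compute a direction $\Delta$ by Algorithm 2 (Section~\ref{sec:dir}).
\item Replace $y$ by $y^+=y\odot(\one+\gamma\Delta)$.
\item Update the corrections (Section~\ref{sec:corr}).
\item Replace $G$ by $(1-\gamma\theta/2)G$.
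\end{enumerate}}}
\end{center}

The growth still needed to reach $y^*$ is measured by
\[
\Psi_0=\mu\sum_i\frac{y_i^*}{y_i},\qquad
\Psi_j=\sigma_j\tr\bigl(B_j^{-1/2}M_j(y^*)B_j^{-1/2}-hI\bigr)_+ .
\]
These quantities are used only in the analysis.

\begin{definition}
A state of Algorithm 1 is \emph{good} if (i) $f(y)-f(y^*)\le G$; (ii)
$\Psi_0,\dots,\Psi_J\le R$; and (iii) each correction $C$ stored in $L_j$ has
$\sigma_j\rank C\le\ell\gamma^2G'$, where $G'$ was the value of $G$ in the
iteration that created $C$.
\end{definition}

\textbf{Local Coordinates.} Within one iteration we divide $f$, $\sigma_j$, $G$,
$R$ and the $\Psi_j$ by $\mu$, and keep their names. Thus $G=n\ell^6$ and
$R=n\ell^9$. Put
\[
c=y/\mu,\qquad u_{ji}=\sqrt{y_i}\,B_j^{-1/2}w_{ji},\qquad \tau_{ji}=|u_{ji}|^2,
\qquad \cM_j(x)=\sum_ix_iu_{ji}u_{ji}^T .
\]
Then $\cM_j(\one)\preceq I$, and so $\|\cM_j(x)\|_{\rm op}\le|x|_\infty$.

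We work with tuples $Z=(Z_1,\dots,Z_J,z)$ of $J$ symmetric matrices and one vector
in $\RR^n$. Their inner product is $\ip{Z}{Z'}=\sum_j\sigma_j\tr(Z_jZ_j')+z^Tz'$,
with norm $\|Z\|$. Let
\[
\II=(I,\dots,I,\one),\qquad \cM x=(\cM_1(x),\dots,\cM_J(x),x),\qquad
g=c-\cM^*\II .
\]
The Newton matrix is
\[
H=\cM^*\cM=I+\sum_jH_j,\qquad (H_j)_{ik}=\sigma_j(u_{ji}^Tu_{jk})^2 .
\]
The change in the objective is modeled by
$\varphi(\Delta)=c^T\Delta-\sum_j\sigma_j\log\det(I+\cM_j(\Delta))$.

\begin{lemma}\label{lem:model}
In a good state, $\sigma_j\rank L_j=O(G/\ell^6)$, and the following hold.
\begin{enumerate}
\item[(a)] If $\Delta\ge-\one$, then
$|\varphi(\Delta)-f(y\odot(\one+\Delta))+f(y)|=O(G/\ell^4)$.
\item[(b)] If $\Delta\ge-\one/4$ and $\cM\Delta=Z+S$, then
\[
\varphi(\Delta)\le g^T\Delta+\ip{\II}{S}+\tfrac23\|Z\|^2+n
+\tfrac43\textstyle\sum_j\sigma_j\tr(S_j)_- .
\]
\item[(c)] $|H^{-1/2}g|=O(G)$.
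\end{enumerate}
\end{lemma}

\subsection{Computing the Search Direction}\label{sec:dir}

Part (b) charges a positive semidefinite surplus $S=(S_1,\dots,S_J,s)$ only
linearly. Given $S$, and multipliers $b\ge0$ for the constraint
$\Delta\ge-\one/5$, the Newton direction and its residual are
\begin{equation}\label{eq:newton}
\Delta=H^{-1}(b-g+\cM^*S),\qquad Z=\cM\Delta-S .
\end{equation}
They satisfy $g-b+\cM^*Z=0$, that is,
\begin{equation}\label{eq:dual}
c=\cM^*(\II-Z)+b .
\end{equation}
We look for a pair $(S,b)$ that competes with the following class. Let
\[
N_j=I+\sum_i\frac{u_{ji}u_{ji}^T}{\tau_{ji}},\qquad D_j=I+\sigma_j\diag(\tau_j).
\]

\begin{definition}
A tuple $S^\circ$ is \emph{admissible} if $s^\circ\ge0$, $|s^\circ|_1\le R$, and
$S_j^\circ=S_j'+\cM_j(a_j)$ with
\[
0\preceq S'_j\preceq KN_j,\qquad \sigma_j\tr S_j'\le R,\qquad a_j\ge0,\qquad
|D_ja_j|_1\le3R .
\]
\end{definition}

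\textbf{Splitting the Matrix Part by Scale.} Let $\Pi_{jl}$ project onto the
eigenvectors of $N_j$ with eigenvalue at least $2^l$, for $l=0,1,\dots$. Then
$\Pi_{j0}=I$. Since $\tr N_j\le3n$, we have $\rank\Pi_{jl}\le3n/2^l$, and at most
$2\ell$ levels are nonzero. Put
\[
\beta=\ell^{-21},\qquad \lambda_l=2^lK/\beta^2,\qquad \rho_+=2R,\qquad
\rho_-=2\beta R,
\]
and let $\mathcal C^\pm_{jl}$ be the set of $Y\succeq0$ with
$Y=\Pi_{jl}Y\Pi_{jl}$ and $\tr Y\le\rho_\pm$.

\begin{lemma}\label{lem:split}
If $0\preceq S'\preceq KN_j$ and $\sigma_j\tr S'\le R$, then
$\sigma_jS'=\sum_l(Y_l^+-Y_l^-)$ with $Y_l^\pm\in\mathcal C^\pm_{jl}$ and
$\|Y_l^\pm\|_F^2\le4\sigma_j\lambda_{l+1}R$.
\end{lemma}

\textbf{The Players.} One \emph{vector player} chooses
$(s,b,m_1,\dots,m_J)\ge0$ with total $\ell_1$ norm at most $3(J+2)R$. For each
$j$, each level $l$ and each sign, a \emph{matrix player} chooses
$Y^\pm_{jl}\in\mathcal C^\pm_{jl}$. Together they define
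\[
S_j'=\sigma_j^{-1}\sum_l(Y^+_{jl}-Y^-_{jl}),\qquad a_j=D_j^{-1}m_j,\qquad
S_j=S_j'+\cM_j(a_j),
\]
and hence $\Delta$ and $Z$ through (\ref{eq:newton}). They then face the linear
loss
\begin{equation}\label{eq:loss}
(S^\circ,b^\circ)\longmapsto\ip{\II-Z}{S^\circ}+(\Delta+\one/5)^Tb^\circ .
\end{equation}

Let $(\alpha_j)_i=\sigma_ju_{ji}^TS_j'u_{ji}$. Then
$\Delta=H^{-1}(b+s-g+\sum_j(\alpha_j+H_ja_j))$. The coefficients of
(\ref{eq:loss}) for $s$, $b$ and $m_j$ are
\begin{equation}\label{eq:resp}
\one-\Delta+s,\qquad \Delta+\one/5,\qquad
D_j^{-1}\bigl(\sigma_j\tau_j-H_j(\Delta-a_j)+\alpha_j\bigr).
\end{equation}
The coefficient for $Y_{jl}^\pm$, in the trace inner product, is
\begin{equation}\label{eq:matloss}
\pm\Pi_{jl}(I-Z_j)\Pi_{jl},\qquad Z_j=\cM_j(\Delta-a_j)-S_j' .
\end{equation}
Let $r$ be the concatenation of the vectors (\ref{eq:resp}) and the vectors
$\Delta-a_j$. Let $v$ be the concatenation of $s$, $b$, the $m_j$, the $\alpha_j$
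and one constant coordinate equal to $n$. Then $r=\Gamma v$ for a matrix $\Gamma$
that is fixed during the iteration. It has $n'=O(Jn)$ rows and $O(Jn)$ columns.

\begin{lemma}\label{lem:sample}
Draw $k$ with probability $|v_k|/|v|_1$, and then $i$ with probability
\[
q_{ik}=\frac{\Gamma_{ik}^2}{2|\Gamma e_k|^2}+\frac1{2n'} .
\]
Put $\hat r=|v|_1\,\mathrm{sign}(v_k)\,\Gamma_{ik}q_{ik}^{-1}e_i$, or $\hat r=0$
if $\Gamma e_k=0$. In a good state, $\EE\hat r=r$,
$|\hat r|_\infty=\tO(n^{3/2})$, and $\EE\hat r_i^2=\tO(n^2)$ for every $i$.
\end{lemma}

Let $p$ be a power of two that is of the order of a sufficiently large fixed power
of $\ell$. Let $T$ be a power of two in $[n^2p^4,2n^2p^4]$, and put $k_l=2^lp^2$.

\begin{center}
\fbox{\parbox{0.92\textwidth}{
\textbf{Algorithm 2.} Compute $\Gamma$. Run $T$ steps, and draw one $\hat r$ in
each.
\begin{enumerate}
\item The vector player updates after every step. It runs exponential weights with
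rate $1/(n\sqrt T)$ on its coordinates of $\hat r$, with one extra coordinate of
loss zero, and plays $3(J+2)R$ times its distribution.
\item A matrix player of level $l$ cuts the steps into $k_l$ equal batches and
moves only between batches. Its estimated loss in a batch is the batch average of
(\ref{eq:matloss}), with $\Delta-a_j$ replaced by the matching block of $\hat r$.
It plays the minimizer over $\mathcal C_{jl}^\pm$ of its past estimated losses plus
\[
\Phi(Y)=\frac{k_l}{p}\tr\Bigl(Y\log\frac{Y}{\rho_\pm}\Bigr)
+\frac{\ell^2}{2\sigma_j}\|Y\|_F^2 .
\]
\item Return the time average $(S,b)$, with $\Delta$ and $Z$ given by
(\ref{eq:newton}).
\end{enumerate}}}
\end{center}

The entropy term of $\Phi$ controls the sampling noise, which is small in operator
norm. The quadratic term controls $Z_j$, which is small in Frobenius norm.

\begin{lemma}\label{lem:dir}
In a good state, Algorithm 2 costs $\tO(n^\omega)$. Its output satisfies
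$s,b\ge0$ and $\sigma_j\tr(S_j)_-\le\gamma^2G$. With probability at least
$1-\ell^{-13}$,
\begin{equation}\label{eq:star}
\cE:=g^T\Delta+\ip{\II}{S}+\tfrac56\|Z\|^2+\tfrac15|b|_1
\ \le\ \ip{\II-Z}{S^\circ}+(\Delta+\one/5)^Tb^\circ+n
\end{equation}
for all admissible $S^\circ$ and all $b^\circ\ge0$ with $|b^\circ|_1\le R$.
\end{lemma}

\subsection{Computing the Corrections}\label{sec:corr}

The matrix $I-Z_j$ is an approximate dual solution. It is small in the directions
where $B_j$ still has to grow. It need not be positive semidefinite, because
(\ref{eq:star}) tests it only against admissible tuples. We repair it in the
geometry of $N_j$. Dropping the index $j$, define
\begin{gather*}
P=\tfrac{21}{20}I-Z_j,\qquad E=N^{-1/2}\bigl(N^{1/2}PN^{1/2}\bigr)_-N^{-1/2},
\qquad Q=(1-\gamma/2)I+2\gamma(P+E),\\
\cI=\{i:u_i^TEu_i>\tau_i/20\},\qquad
\Omega=\bigl(B^{-1/2}QB^{-1/2}+I/\Lambda\bigr)^{-1}+\Lambda\sum_{i\in\cI}w_iw_i^T .
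\end{gather*}
Note that $P+E\succeq0$. The next matrix $B$ should dominate $\Omega$.

Multiply every stored correction by $1-\gamma/32$. Delete the one, if any, that
has reached the age of $\lceil500\ell/\gamma\rceil$ iterations. Call the remaining
sum $L^\circ$, and put $B^\circ=M(y^+)+L^\circ$. Store the new correction
\[
C=(\Omega-B^\circ)_+ .
\]
Then $B^+=B^\circ+C\succeq\Omega$, and
$\|C\|_{\rm op}\le\|\Omega\|_{\rm op}\le e^{11\ell}$.

\subsection{Theoretical Analysis}

The first lemma says that the direction makes progress. The second says that the
next iteration is no harder than this one.

\begin{lemma}\label{lem:descent}
If the state is good and (\ref{eq:star}) holds, then $\Delta\ge-\one/4$,
$\|Z\|^2\le8G$, and $f(y^+)-f(y^*)\le(1-\gamma\theta/2)G$.
\end{lemma}

\begin{lemma}\label{lem:good}
If the state is good and (\ref{eq:star}) holds, then the next state is good.
\end{lemma}

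\begin{theorem}[Global Linear Convergence]\label{thm:linear}
With probability $1-O(1/\ell)$, all iterates of Algorithm 1 satisfy
\[
f(y^{(k)})-f(y^*)\le e^{4\ell}\bigl(1-\tfrac12\ell^{-11}\bigr)^k .
\]
The algorithm reaches accuracy $e^{-\ell}$ in $O(\ell^{12})$ iterations, each of
which costs $n^\omega\ell^{O(1)}$ operations.
\end{theorem}

\begin{theorem}[Main Theorem]\label{thm:main}
Let $\omega\ge2$ be any exponent at which matrices can be multiplied. There is a
randomized algorithm that, given any nonzero $V\succeq0$ and $0<\eta<1/2$, returns
$X\succ0$ with
\[
\diag(X)=\one,\qquad \tr(VX^{-1})\le(1+\eta)\OPT(V),
\]
and a strategy $A$ with $A^TA=X$. The output is always correct. In expectation the
algorithm performs $\mathrm{polylog}(n/\eta)$ iterations and
$n^\omega\,\mathrm{polylog}(n/\eta)$ operations. If the input is $W$, forming $V$
adds $O(\lceil m/n\rceil n^\omega)$ operations.
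\end{theorem}

\begin{theorem}[Local Quadratic Convergence]\label{thm:quad}
Let $V\succ0$ have condition number $\kappa$. In
$n^\omega\,\mathrm{polylog}(2n\kappa)$ expected operations one can find a feasible
$X$ from which full, exact Newton steps for $F$ on $\{\diag(X)=\one\}$ converge
quadratically. From there, $O(\log\log(1/\eta))$ such steps give relative error
$\eta$.
\end{theorem}

\section{A Reduction from Matrix Multiplication}\label{sec:lower}

A polynomial improvement of Theorem~\ref{thm:main} would speed up the
multiplication of $0/1$ matrices. This is so even for workloads close to the
identity.

\begin{theorem}\label{thm:lower}
Let $U_1,U_2\in\{0,1\}^{n\times n}$. In $O(n^2)$ operations one can write down a
workload $W\in\RR^{3n\times3n}$ and an accuracy $\eta=n^{-O(1)}$ with the
following property. For every feasible $X$ with $F(X)\le(1+\eta)\OPT(W^TW)$, the
integer product $U_1U_2$ is obtained by scaling and rounding one block of $X$.
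\end{theorem}

\section{Conclusions and Future Work}\label{sec:concl}

Up to logarithmic factors, an optimal strategy for the Gaussian matrix mechanism
costs no more than one matrix product, whatever the rank and conditioning of the
workload. The result is asymptotic. The powers of the logarithm are large, we have
not tried to reduce them, and we report no experiments.

Three questions remain. (i) We count real operations, and a bit complexity
analysis is still to be done. (ii) Algorithm 2 is randomized and sequential, and we
do not know a deterministic substitute of the same cost. (iii) When $m\ll n$, one
may hope to find a strategy in factored form in $\tO(nm^{\omega-1})+m^{O(1)}$
operations.

\appendix
\begin{center}\Large\textbf{Appendix}\end{center}

\section{Technical Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
Let $V'=V+\frac{\eta^2}{64n}I$. Replacing a feasible $X$ by
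$(1-\eta/8)X+(\eta/8)I$ shows that
\[
\OPT(V')\le\frac{\OPT(V)}{1-\eta/8}+\frac\eta8\le(1+\eta/3)\OPT(V).
\]
Factor $V'=\widetilde W^T\widetilde W$ with $\widetilde W$ square. Its columns
satisfy $0<|w_i|^2\le2$. Put $M=\sum_iy_iw_iw_i^T$ and $\nu=\tr M^{1/2}$. For
feasible $X$, Cauchy--Schwarz gives
\[
2\nu=2\|\widetilde WX^{-1/2}\cdot X^{1/2}\diag(y)^{1/2}\|_*
\le\tr(V'X^{-1})+\one^Ty .
\]
Hence $\OPT(V')\ge2\nu-\one^Ty$.

\emph{The instance.} Let $\zeta=\eta/(c_0n)$ for a large constant $c_0$. For a
step $a>0$ and integers $j$, put $t_j=e^{ja}$, $\sigma_j=a\sqrt{t_j}/\pi$ and
$\psi(x)=\sum_j\sigma_j/(t_j+x)$. Then
\[
\sqrt x\,\psi(x)=\frac a{2\pi}\sum_j\sech\frac{ja-\log x}{2}.
\]
By Poisson summation, the sum over all integers differs from $1$ by at most
$2\sum_{k\ge1}\sech(2\pi^2k/a)$. Its terms are positive and decay like
$e^{-|ja-\log x|/2}$. So we may take $a=\Theta(1/\log(1/\zeta))$ and keep only
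$|j|a\le O(\log(1/\zeta))$, to get
\[
\sqrt x\,\psi(x)\le1+\zeta\quad(x>0),\qquad
\sqrt x\,\psi(x)\ge1-\zeta\quad(\zeta^2\le x\le\zeta^{-2}).
\]
Set $w_{ji}=w_i/\sqrt{t_j}$. Then $J=O(\log^2(n/\eta))$ and
$\partial_if(y)=1-w_i^T\psi(M)w_i$.

\emph{The test.} We accept $y$ if $\nabla f(y)\ge-\zeta\one$ and
$y^T\nabla f(y)\le\zeta$. All $\sigma_j$, $1/\sigma_j$ and $|w_{ji}|$ are at most
$(n/\eta)^{O(1)}$. The same bound therefore holds for the Hessian of $f$ on
$y\ge0$, and for $\one^Ty$ when $f(y)\le1$. Suppose that such a $y$ fails the
test. A step along some $e_i$, or along $-y$, then lowers $f$ by
$(\eta/n)^{O(1)}$. We choose $\ell$ so that this exceeds $e^{-\ell}$. Since
$f(y^*)\le f(0)=0$, every $e^{-\ell}$-optimal $y$ passes.

\emph{Recovery.} Let $y$ pass, and put
$X=\widetilde W^T\psi(M)\widetilde W/(1+\zeta)$. This matrix is feasible. Also
\[
\one^Ty\le\tr(M\psi(M))+\zeta\le(1+\zeta)\nu+\zeta .
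\]
With $\nu^2\le n\tr M\le2n\one^Ty$ this gives $\nu=O(n)$ and
$\|M\|_{\rm op}=O(n)\le\zeta^{-2}$. It also gives $\OPT(V')\ge\nu-O(n\zeta)$.
As $\psi$ decreases, $1/\psi(x)\le(\sqrt x+\zeta)/(1-\zeta)$ on $[0,\zeta^{-2}]$.
Therefore
\[
F(X)\le\tr(V'X^{-1})=(1+\zeta)\tr\psi(M)^{-1}\le\nu+O(n\zeta)\le(1+\eta)\OPT(V).
\]
Finally raise the diagonal of $X$ to $\one$. Computing $\psi(M)$ takes $J$
inversions.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:model}]
Each $L_j$ holds $O(\ell/\gamma)$ corrections. During the life of a correction,
$G$ changes by a factor $e^{O(\ell\theta)}\le2$. Hence
$\sigma_j\rank L_j=O(\ell^2\gamma G)=O(G/\ell^6)$. Also
$\|L_j\|_{\rm op}\le e^{O(\ell)}$.

(a) If every $M_j$ in $f$ is replaced by $M_j+L_j$, the change in $f$ is exactly
$\varphi(\Delta)$. For any $M\succeq I$,
\begin{equation}\label{eq:rank}
0\le\log\det(M+L)-\log\det M\le\rank(L)\log(1+\|L\|_{\rm op})\qquad(L\succeq0).
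\end{equation}
Summing over $j$ with weights $\sigma_j$ gives the error
$J\cdot O(\ell)\cdot O(G/\ell^6)$.

(b) Let $\chi(t)=-\log(1+t)$ for $t\ge-1/4$, continued by its tangent line to the
left. This function is convex, $-4/3\le\chi'\le0$, and
$\chi(t)\le-t+\frac23t^2$ for all $t$. Since $\cM_j(\Delta)\succeq-I/4$, convexity
of $\tr\chi$ gives
\begin{align*}
-\log\det(I+\cM_j(\Delta))=\tr\chi(Z_j+S_j)
&\le\tr\chi(Z_j)+\tr(\chi'(Z_j+S_j)S_j)\\
&\le-\tr Z_j+\tfrac23\|Z_j\|_F^2+\tfrac43\tr(S_j)_- .
\end{align*}
Now use $c^T\Delta=g^T\Delta+\ip{\II}{S}+\sum_j\sigma_j\tr Z_j+\one^Tz$ and
$\one^Tz\le n+\frac23|z|^2$.

(c) If $\|\cM\Delta\|\le1/4$, then $|\Delta|_\infty\le1/4$. Parts (a) and (b) with
$S=0$ give $g^T\Delta\ge-2G$. The minimum of $g^T\Delta$ over these $\Delta$ is
$-|H^{-1/2}g|/4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Drop the index $j$. Let $S^{(0)}=S'$. For $l\ge1$, let $S^{(l)}$ be the spectral
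part of $S'$ with eigenvalues above $\lambda_l$. Telescoping
$\Pi_lS^{(l)}\Pi_l$ gives $S'=\sum_l(U_l+U_l')$, where
\begin{align*}
U_l&=\Pi_l(S^{(l)}-S^{(l+1)})\Pi_l,\\
U_l'&=\Pi_lS^{(l+1)}\Pi_l-\Pi_{l+1}S^{(l+1)}\Pi_{l+1}
=\Pi_lS^{(l+1)}\Pi'+\Pi'S^{(l+1)}\Pi_{l+1},
\end{align*}
and $\Pi'=\Pi_l-\Pi_{l+1}$. Both matrices are supported on the range of $\Pi_l$.
We have $U_l\succeq0$, $\tr U_l\le\tr S'$ and
$\|U_l\|_F^2\le\lambda_{l+1}\tr S'$.

From $S^{(l+1)}\preceq KN$ we get
\[
\|(S^{(l+1)})^{1/2}\Pi'\|_{\rm op}\le\sqrt{2^{l+1}K}=\beta\sqrt{\lambda_{l+1}} .
\]
The nonzero eigenvalues of $S^{(l+1)}$ exceed $\lambda_{l+1}$, so
$\sqrt{\lambda_{l+1}}\,\tr(S^{(l+1)})^{1/2}\le\tr S'$. Hence
\[
\|U_l'\|_*\le2\beta\tr S',\qquad
\|U_l'\|_F\le2\beta\sqrt{\lambda_{l+1}\tr S'} .
\]
Take $Y_l^+=\sigma(U_l+(U_l')_+)$ and $Y_l^-=\sigma(U_l')_-$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
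The Gram matrix of $u_{j1},\dots,u_{jn}$ is at most $I$. By the Schur product
theorem, $H_j\preceq\sigma_j\diag(\tau_j)\preceq D_j^2$. Also $I\preceq H$ and
$H_j\preceq H$. Thus
\[
H^{-1/2},\qquad D_j^{-1},\qquad H_j^{1/2}H^{-1/2},\qquad H_j^{1/2}D_j^{-1}
\]
are contractions. Each $n\times n$ block of $\Gamma$ is a signed sum of at most two
products of these matrices and their transposes. The constant term in each block
of $r$ is such a product applied to $\pm H^{-1/2}g$, plus a vector with entries in
$[0,1]$. By Lemma~\ref{lem:model}(c) it has norm $\tO(n)$, and it enters $\Gamma$
divided by $n$. So every column of $\Gamma$ has norm $\tO(1)$.

Since $\cM_j(\one)\preceq I$, we have
$|\alpha_j|_1\le\sum_l(\tr Y^+_{jl}+\tr Y^-_{jl})$. Hence $|v|_1=\tO(n)$.

Unbiasedness is immediate. The inequality of the means gives
$q_{ik}\ge|\Gamma_{ik}|/(|\Gamma e_k|\sqrt{n'})$, so
$|\hat r|_\infty\le|v|_1|\Gamma e_k|\sqrt{n'}$. Finally,
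\[
\EE\hat r_i^2=|v|_1\sum_k|v_k|\frac{\Gamma_{ik}^2}{q_{ik}}
\le2|v|_1^2\max_k|\Gamma e_k|^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dir}]
In this proof $\lesssim$ hides a fixed power of $\ell$ that does not depend on the
choice of $p$. A superscript $t$ denotes the value at step $t$. Only the
$Y^-_{jl}$ contribute negatively to $S_j$, so
$\sigma_j\tr(S_j)_-\le2\ell\rho_-\le\gamma^2G$.

\emph{Reduction to regret.} From $g-b^t+\cM^*Z^t=0$ and $\cM\Delta^t=Z^t+S^t$, the
loss (\ref{eq:loss}) of the point played at step $t$ equals
\[
g^T\Delta^t+\ip{\II}{S^t}+\|Z^t\|^2+\tfrac15|b^t|_1 .
\]
By Lemma~\ref{lem:split}, each $(S^\circ,b^\circ)$ in the statement is a joint
choice of the players whose matrices obey the Frobenius bound of that lemma. We
show that the average regret against all these choices is at most
\begin{equation}\label{eq:regret}
\frac1{6T}\sum_t\|Z^t\|^2+\mathcal N,
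\end{equation}
where $\mathcal N\ge0$ is a random variable with $\EE\mathcal N\lesssim n/p$. For
large $p$, Markov's inequality gives $\mathcal N\le n$ with probability at least
$1-\ell^{-13}$. Since $\Delta$ and $Z$ are affine in $(S,b)$, Jensen's inequality
then gives (\ref{eq:star}).

\emph{Sampling errors.} Let $\xi^t=\hat r^t-r^t$. Freedman's inequality \cite{Fre}
bounds the probability that a sum of $k$ martingale differences exceeds $x$ in
absolute value by $2\exp(-x^2/(2k\upsilon+2ax/3))$, if the differences are bounded
by $a$ and have conditional variances at most $\upsilon$. Let $\bar\xi$ be the
average of $\xi^t$ over a fixed interval of $k$ steps. A union bound over the
coordinates and Lemma~\ref{lem:sample} give
\begin{equation}\label{eq:noise}
\EE|\bar\xi|_\infty^2\lesssim n^2/k+n^3/k^2 .
\end{equation}
For any joint choice of the players, the true and estimated losses at step $t$
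differ by the inner product of $\xi^t$ with a vector of $\ell_1$ norm $\lesssim n$.
For a matrix $Y$ that vector has entries $\pm u_{ji}^TYu_{ji}$. For fixed choices,
(\ref{eq:noise}) with $k=T$ bounds the expected supremum of the average difference
by $\lesssim n/p^2$. For the points actually played, the differences are martingale
differences with second moments $\lesssim n^4$. Their average has expected absolute
value $\lesssim n^2/\sqrt T\le n/p^2$. So it suffices to bound the regret for the
estimated losses.

\emph{The vector player.} Let $\pi^t$ be its distribution and $a=1/(n\sqrt T)$ its
rate. We have $a|\hat r^t|_\infty\le1$. The usual bound for exponential weights
\cite{Ora} shows that its average regret is at most
\[
3(J+2)R\Bigl(\frac{\log(n'+1)}{aT}+\frac aT\sum_{t,i}\pi_i^t(\hat r_i^t)^2\Bigr).
\]
By Lemma~\ref{lem:sample}, this has expectation $\lesssim n^2/\sqrt T\le n/p^2$.

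\emph{The matrix players.} In the eigenbasis of $Y\succ0$, with eigenvalues $x_k$,
the second derivative of $\tr(Y\log Y)$ in direction $Y'$ is at least
$\sum_{i,k}2(Y'_{ik})^2/(x_i+x_k)$. By Cauchy--Schwarz against the matrix sign of
$Y'$, this is at least $\|Y'\|_*^2/\tr Y$. So the Bregman divergence of $\Phi$
between two points of $\mathcal C^\pm_{jl}$ with difference $Y'$ is at least
\[
\frac{k_l}{2p\rho_\pm}\|Y'\|_*^2+\frac{\ell^2}{2\sigma_j}\|Y'\|_F^2 .
\]
We use the standard bound for following the regularized leader \cite{Ora}. With
losses $\widehat G_k$, iterates $Y_k$ and Bregman divergence $\mathcal D_\Phi$, the
total regret against $Y^\circ$ is at most
\[
\Phi(Y^\circ)-\min\Phi+\sum_k\bigl[\tr(\widehat G_k(Y_k-Y_{k+1}))
-\mathcal D_\Phi(Y_{k+1},Y_k)\bigr].
\]
Here $\widehat G_k=\pm\Pi_{jl}(I-\cM_j(\bar\xi_k)-\bar Z_{jk})\Pi_{jl}$. Bars
denote averages over batch $k$, and $\bar\xi_k$ is restricted to the block of
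$\Delta-a_j$. Pair $I-\cM_j(\bar\xi_k)$ with the nuclear norm, and $\bar Z_{jk}$
with the Frobenius norm. After division by $k_l$, the regret is at most
\[
\frac{\rho_\pm(1+\log n)}{p}+\frac{2\ell^2\lambda_{l+1}R}{k_l}
+\frac{p\rho_\pm}{2k_l^2}\sum_k(1+|\bar\xi_k|_\infty)^2
+\frac{\sigma_j}{2\ell^2T}\sum_t\|Z_j^t\|_F^2 .
\]
The first two terms are $\lesssim n/p$, because $\lambda_{l+1}/k_l\lesssim p^{-2}$.
A batch has $T/k_l$ steps and $p^2\le k_l\le3np^2$. So (\ref{eq:noise}) gives
$\EE(1+|\bar\xi_k|_\infty)^2\lesssim k_l/p^2$, and the third term has expectation
$\lesssim n/p$. There are at most $4\ell$ matrix players for each $j$. Their last
terms add up to at most $\frac2{\ell T}\sum_t\|Z^t\|^2$. This proves
(\ref{eq:regret}).

\emph{Cost.} Forming $\Gamma$, its sampling tables, the eigenbases of the $N_j$ and
the coordinates of the $u_{ji}$ in these bases costs $\tO(n^\omega)$.

Each step changes at most one unnormalized weight of the vector player. A binary
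tree of partial sums supports this update, and sampling, in $O(\log n')$
operations. Its time average is maintained from a running sum of the reciprocal
normalizers, consulted whenever a weight changes. The $T$ steps thus cost
$\tO(n^2)$.

Consider a move of a matrix player whose level has dimension $d_l\le3n/2^l$.
Compressing $\cM_j(\cdot)$ to that level costs $O(nd_l^{\omega-1})$. So does
recomputing the player's contribution to $\alpha_j$ and the sampling table of
$\alpha_j$. The compressed batch average of $S_j'$ costs $\tO(d_l^2)$. Indeed,
batches are nested, so lower levels are constant during the batch, and higher
levels have smaller dimension and keep running sums. The minimization needs one
eigendecomposition and $\tO(d_l)$ scalar operations (Appendix~\ref{app:num}). All
the moves of this player therefore cost
\[
\tO\bigl(2^l\cdot n\cdot(n/2^l)^{\omega-1}\bigr)
=\tO\bigl(n^\omega2^{-l(\omega-2)}\bigr)=\tO(n^\omega).\qedhere
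\]
\end{proof}

\section{Convergence Analysis}

Write $\gap=f(y)-f(y^*)\le G$, $x_i^*=y_i^*/y_i$ and $\Delta^*=x^*-\one$.
Lemma~\ref{lem:model}(a) gives
\begin{equation}\label{eq:phi}
\varphi(\Delta^*)\le-\gap+O(G/\ell^4),\qquad
\varphi(\Delta')\ge-G-O(G/\ell^4)\quad\text{for all }\Delta'\ge-\one .
\end{equation}
For the output of Algorithm 2, the last two terms of Lemma~\ref{lem:model}(b) are
$O(G/\ell^4)$.

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
\emph{Step 1: feasibility.} Let $\vartheta=\max_i(-\Delta_i-1/5)_+$ and
$t=1/(1+5\vartheta)$. Then $t\Delta\ge-\one/5$. Lemma~\ref{lem:model}(b), applied
to the splitting $tZ+tS$, gives $\varphi(t\Delta)\le t\cE+O(G/\ell^4)$. By
(\ref{eq:phi}), $\cE\ge-2G(1+5\vartheta)$. On the other hand, (\ref{eq:star}) with
$S^\circ=0$ and the best $b^\circ$ gives $\cE\le-R\vartheta+n$. As $R=\ell^3G$, it
follows that $\vartheta\le1/20$. So $\Delta\ge-\one/4$ and $\cE\ge-\frac52G$. Now
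(\ref{eq:star}) with $b^\circ=0$ yields
\begin{equation}\label{eq:test}
\ip{\II-Z}{S^\circ}\ge-3G\qquad\text{for every admissible }S^\circ .
\end{equation}

\emph{Step 2: the optimum has an admissible surplus.} Fix $j$ and drop it from the
notation where possible. Define
\begin{gather*}
\widehat M=B^{-1/2}M(y^*)B^{-1/2},\qquad \widehat L=B^{-1/2}LB^{-1/2},\qquad
a_i^*=(x_i^*-K/\tau_i)_+,\\
M^\flat=\widehat M-\cM_j(a^*),\qquad Z_j^*=\min(M^\flat,h)-I,\qquad
S^\flat=(M^\flat-hI)_+,\qquad S_j^*=S^\flat+\cM_j(a^*).
\end{gather*}
Then
\begin{equation}\label{eq:decomp}
\widehat M=I+Z_j^*+S_j^*,\qquad \cM_j(\Delta^*)=Z_j^*+S_j^*+\widehat L .
\end{equation}
Let $\cI^*$ be the support of $a^*$. The matrix
$\sum_{i\in\cI^*}x_i^*u_iu_i^T\preceq\widehat M$ has the same nonzero eigenvalues
as a Gram matrix whose diagonal entries are at least $K$. Hence
$\sigma|\cI^*|(K-h)\le\Psi_j$, and $\sigma|\cI^*|\le2R/K$. The matrices
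$\widehat M$ and $M^\flat$ differ by rank at most $|\cI^*|$. By interlacing,
$\tr\min(\widehat M,h)-\tr\min(M^\flat,h)\le h|\cI^*|$. Therefore
\begin{equation}\label{eq:trace}
\sigma\tr S_j^*\le\Psi_j+2hR/K\le2R .
\end{equation}
Moreover $0\preceq S^\flat\preceq M^\flat\preceq KN$ and $\sigma\tr S^\flat\le\Psi_j\le R$.
Also $|x^*|_1=\Psi_0\le R$, and $|Da^*|_1\le|x^*|_1+\sigma\tr S_j^*\le3R$. So
$S^*=(S_1^*,\dots,S_J^*,x^*)$ is admissible.

\emph{Step 3: a certificate.} In the original coordinates, $M^\flat$ is at least
$I$, and $I+\cM_j(\Delta^*)$ exceeds it by a matrix of rank at most
$|\cI^*|+\rank L$ and norm $e^{O(\ell)}$. By (\ref{eq:rank}), replacing each
$I+\cM_j(\Delta^*)$ by $M^\flat$ changes $\varphi(\Delta^*)$ by $O(G/\ell^4)$.

Each eigenvalue $x$ of $M^\flat$ is at most $e^{O(\ell)}$. With
$t=\min(x,h)-1$, we have $t-\log x\ge t^2/(4h)$. For $x\le h$ this follows from
$x-1-\log x\ge(x-1)^2/(2\max(x,1))$. For $x>h$ it follows from $h=\ell^2$. Thus
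\[
\varphi(\Delta^*)\ge c^T\Delta^*
-\sum_j\sigma_j\Bigl(\tr Z_j^*-\frac{\|Z_j^*\|_F^2}{4h}\Bigr)-O(G/\ell^4).
\]
By (\ref{eq:dual}) and (\ref{eq:decomp}),
\[
c^T\Delta^*=\ip{\II-Z}{S^*}+\sum_j\sigma_j\tr\bigl((I-Z_j)(Z_j^*+\widehat L_j)\bigr)
+b^Tx^*-\one^T(\one-z+b).
\]
We use $b^Tx^*\ge0$ and the three bounds
\begin{gather*}
\tr(Z_jZ_j^*)\le h\|Z_j\|_F^2+\frac{\|Z_j^*\|_F^2}{4h},\qquad
\tr((I-Z_j)\widehat L_j)\ge-\|Z_j\|_F^2-\rank L_j,\\
\one^T(\one-z)\le2n+|z|^2 .
\end{gather*}
The second holds because $0\preceq\widehat L_j\preceq I$. With (\ref{eq:phi}) we
obtain
\begin{equation}\label{eq:cert}
\gap+\ip{\II-Z}{S^*}\le2h\|Z\|^2+|b|_1+O(G/\ell^4).
\end{equation}

\emph{Step 4: descent.} Lemma~\ref{lem:model}(b) gives
$\varphi(\Delta)+\frac16\|Z\|^2+\frac15|b|_1\le\cE+O(G/\ell^4)$. Bound $\cE$ by
(\ref{eq:star}) with $S^\circ=\theta S^*$ and $b^\circ=0$, and then apply
(\ref{eq:cert}). Since $\theta h=1/\ell$,
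\[
\varphi(\Delta)+\tfrac17\bigl(\|Z\|^2+|b|_1\bigr)\le-\theta\,\gap+O(G/\ell^4).
\]
By (\ref{eq:phi}), $\|Z\|^2+|b|_1\le8G$. Convexity of $f$ and
Lemma~\ref{lem:model}(a) give
\[
f(y^+)-f(y^*)\le(1-\gamma\theta)\,\gap+O(\gamma G/\ell^4)\le(1-\gamma\theta/2)G .
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
Property (i) is Lemma~\ref{lem:descent}. We keep the notation of its proof.
By (\ref{eq:cert}), $\ip{\II-Z}{S^*}\le O(hG)$. Together with (\ref{eq:test}) this
shows that
\begin{equation}\label{eq:piece}
\ip{\II-Z}{S^\circ}\le O(hG)\qquad
\text{whenever $S^\circ$ and $S^*-S^\circ$ are admissible.}
\end{equation}
Put $k=1/(4\gamma)$. Expanding the product verifies that
\begin{equation}\label{eq:scalar}
\bigl(1+\tfrac34\gamma-\gamma\min(t,k)\bigr)\bigl(1-\tfrac12\gamma+2\gamma t\bigr)\ge1
\qquad(t\ge0).
\end{equation}

\emph{Step 1: the repair is small.} Fix $j$. Let $\Pi$ project onto the negative
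eigenspace of $N^{1/2}PN^{1/2}$, and put $Y=KN^{1/2}\Pi N^{1/2}$. Then
$0\preceq Y\preceq KN$ and $\tr(PY)=-K\tr(NE)\le0$.

Suppose that $\sigma\tr Y>R$. A multiple $Y'$ of $Y$ with $\sigma\tr Y'=R$ is
admissible, and (\ref{eq:test}) gives $\sigma\tr(PY')\ge R/20-3G>0$. This is a
contradiction. So $Y$ is admissible, and (\ref{eq:test}) gives
$\sigma\tr(NE)\le3G/K$. By the definition of $N$, and since $S^\flat\preceq KN$,
\begin{equation}\label{eq:repair}
\sigma\tr E=O(\gamma^2G),\qquad \sigma|\cI|=O(\gamma^2G),\qquad
\sigma\tr(ES^\flat)=O(G).
\end{equation}

\emph{Step 2: the new correction has low rank.} A deleted correction has norm at
most $e^{11\ell}(1-\gamma/32)^{500\ell/\gamma}\le\gamma/32$. Hence
$L^\circ\succeq L-\gamma B/16$. Writing $\widehat B^\circ=B^{-1/2}B^\circ B^{-1/2}$,
we get
\begin{equation}\label{eq:base}
\widehat B^\circ\succeq(1-\gamma/16)I+\gamma(Z_j+S_j)\succeq(1-\gamma)I,
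\end{equation}
where the last step uses $\Delta\ge-\one/4$. Let $P'=P+E\succeq0$. We have
$Z_j\succeq I-P'$ and $S_j\succeq-I/16-(S_j+I/16)_-$. By (\ref{eq:scalar}),
\[
\widehat B^\circ+\gamma(P'-kI)_++\gamma(S_j+I/16)_-
\succeq\bigl(1+\tfrac78\gamma\bigr)I-\gamma\min(P',k)\succeq Q^{-1}+\tfrac\gamma8I .
\]
Also $\Omega\preceq B^{1/2}Q^{-1}B^{1/2}+\Lambda\sum_{i\in\cI}w_iw_i^T$ and
$B\succeq I$. So the number of eigenvalues of $\Omega-B^\circ$ above $-\gamma/8$ is
at most
\[
|\cI|+\rank(S_j+I/16)_-+\rank(P'-kI)_+ .
\]
The second term is at most $16\tr(S_j)_-$. Since $P'=\frac{21}{20}I-Z_j+E$, Weyl's
inequality bounds the third by the number of eigenvalues of $-Z_j$ above $k/4$ plus
the number for $E$. This is at most $16\|Z_j\|_F^2/k^2+4\tr E/k$. By
Lemmas~\ref{lem:dir} and~\ref{lem:descent} and by (\ref{eq:repair}),
$\sigma\rank C=O(\gamma^2G)\le\ell\gamma^2G$. This is property (iii).

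\emph{Step 3: the scalar potential.} Taking $s^\circ=Re_i$ in (\ref{eq:test}) shows
that $t_i:=\frac{21}{20}-z_i\ge0$. Since $\Delta=z+s\ge z$ and $\Delta\ge-\one/4$,
we have $\Delta_i\ge1-\min(t_i,k)$. The value of $\mu$ only decreases. So
(\ref{eq:scalar}) and (\ref{eq:piece}) give
\[
\Psi_0^+\le\sum_i\frac{x_i^*}{1+\gamma\Delta_i}
\le\bigl(1-\tfrac25\gamma\bigr)\Psi_0+2\gamma(\one-z)^Tx^*
\le(1-\gamma/4)R+O(\gamma hG).
\]

\emph{Step 4: the matrix potentials.} Let $\widehat B^+=B^{-1/2}B^+B^{-1/2}$ and
$U=(\widehat B^+)^{-1/2}$. By (\ref{eq:decomp}),
\begin{equation}\label{eq:two}
\Psi_j^+\le\sigma\tr\bigl(U(I+Z_j^*)U-hI\bigr)_++\sigma\tr(U^2S_j^*).
\end{equation}

Consider the first term. We have $0\preceq I+Z_j^*\preceq hI$, and
$U^2\preceq I/(1-\gamma)$ by (\ref{eq:base}). So the term is at most
$2\gamma h\sigma$ times the number of eigenvalues of $I+Z_j^*$ above $h/2$. To count
them, note that $I+Z_j^*\preceq I+\cM_j(\Delta^*)$ and that
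\[
\tfrac12\varphi(\Delta^*)-\varphi(\Delta^*/2)
=\sum_j\sigma_j\sum_{x}\log\frac{1+x}{2\sqrt x},
\]
where $x$ runs over the eigenvalues of $I+\cM_j(\Delta^*)$. The left side is at
most $2G$ by (\ref{eq:phi}). Each logarithm is nonnegative, and it is at least $1$
when $x\ge h/2$. Hence the first term of (\ref{eq:two}) is at most $4\gamma hG$.

For the second term, write $S_j^*=S''+\sum_{i\in\cI}a_i^*u_iu_i^T$. From
$B^+\succeq\Omega$ we get $U^2\preceq Q+B/\Lambda$, and
$w_i^T(B^+)^{-1}w_i\le1/\Lambda$ for $i\in\cI$. Since $S''\preceq\widehat M$ and
$a_i^*y_i\le y_i^*$,
\[
\sigma\tr(U^2S_j^*)\le\sigma\tr(QS'')+\sigma\bigl(\tr M(y^*)+\one^Ty^*\bigr)/\Lambda .
\]
In the original units the last term is at most $e^{6\ell}/\Lambda=e^{-2\ell}\le\gamma G$.
By the definition of $\cI$ and (\ref{eq:repair}),
$\sigma\tr(ES'')\le\frac1{20}\sigma\tr S''+O(G)$. By (\ref{eq:piece}),
$\sigma\tr((I-Z_j)S'')\le O(hG)$. Therefore
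\[
\sigma\tr(QS'')\le\bigl(1-\tfrac\gamma2+\tfrac\gamma{10}+\tfrac\gamma{10}\bigr)
\sigma\tr S''+O(\gamma hG).
\]
Now (\ref{eq:trace}) gives $\Psi_j^+\le(1-\gamma/4)R+O(\gamma hG)$.

Finally $hG=R/\ell$, so the bounds of Steps 3 and 4 are at most
$(1-\gamma\theta/2)R$. This is the next value of $R$, which proves property (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Initially $y\ge y^*$. Hence $f(y)-f(y^*)\le\one^Ty\le e^{4\ell}$,
$\Psi_0\le\mu n\le R$, and $\Psi_j=0$ for $j\ge1$. So the first state is good. The
bound $G$ shrinks by the factor $1-\ell^{-11}/2$ in each iteration, so there are
$O(\ell^{12})$ iterations. By Lemmas~\ref{lem:dir} and~\ref{lem:good} and a union
bound, all states are good with probability $1-O(1/\ell)$. Updating the corrections
takes $O(J)$ products, inversions and eigendecompositions, and $\tO(n^2)$ further
operations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
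Run Algorithm 1 on the instance of Lemma~\ref{lem:reduce}. Abandon the run if a
weight becomes nonpositive or the operation bound of Theorem~\ref{thm:linear} is
exceeded. Apply the test of Lemma~\ref{lem:reduce} to the result, and repeat until
it is passed. The expected number of runs is $O(1)$. Recover $X$, and let $A$ be
its Cholesky factor.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quad}]
Our scaling gives $I/\kappa\preceq V\preceq nI$. A feasible $X$ with $F(X)\le2n$
therefore satisfies $I/(2n\kappa)\preceq X\preceq nI$. On the convex set
$I/(4n\kappa)\preceq X\preceq2nI$, the Hessian of $F$ is at least
$(2n\kappa)^{-O(1)}$ and is Lipschitz with constant $(2n\kappa)^{O(1)}$. By the
local theory of Newton's method \cite[Theorem 1.2.5]{Nes}, there is
$\varrho=(2n\kappa)^{-O(1)}$ such that a Newton step takes a point at Frobenius
distance $t\le\varrho$ from the optimum to a point at distance at most
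$t^2/\varrho$. By strong convexity, Theorem~\ref{thm:main} with accuracy
$(2n\kappa)^{-O(1)}$ returns a point at distance at most $\varrho/2$. Taking
$\varrho$ small enough, the relative error after $k$ steps is at most $2^{-2^k}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $n\ge2$ and $t=n^{-c_0}$ for a large constant $c_0$. Put
\[
U=\begin{pmatrix}0&U_1&0\\0&0&U_2\\0&0&0\end{pmatrix},\qquad W=I+tU,\qquad \eta=t^6 .
\]
The scale of $W$ does not affect the claim. Write
$U^TU-\frac14(U+U^T)^2=D+2E$, where $D$ is diagonal and $E$ has zero diagonal. The
$(1,3)$ block of $E$ is $-U_1U_2/8$. Let
\[
X_0=I+\tfrac t2(U+U^T)+t^2E,\qquad Y_0=I+t^2D .
\]
Then $X_0$ is feasible with unit diagonal, and $X_0Y_0X_0$ agrees with $V$ up to
order $t^2$. So $\nabla F(X_0)=-X_0^{-1}VX_0^{-1}$ is within $n^{O(1)}t^3$ of $-Y_0$
in Frobenius norm. Here and below the hidden exponents do not depend on $c_0$.

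For feasible $X$ we have $\tr(Y_0(X-X_0))\le0$. Since $V\succeq I/2$ and
$X\preceq3nI$, the function $F$ is $n^{-O(1)}$-strongly convex on the feasible set.
Hence
\[
F(X)\ge F(X_0)-n^{O(1)}t^3\|X-X_0\|_F+n^{-O(1)}\|X-X_0\|_F^2 .
\]
If $F(X)\le(1+\eta)F(X_0)$, it follows that $\|X-X_0\|_F\le n^{O(1)}t^3$. For large
$c_0$, rounding the $(1,3)$ block of $-8X/t^2$ gives $U_1U_2$.
\end{proof}

\section{Approximate Eigendecompositions}\label{app:num}

In a good state $f(y)\le e^{4\ell}$ in the original units, so
$\one^Ty\le e^{O(\ell)}$. All matrices that we diagonalize therefore have norm
$e^{O(\ell)}$. We can afford absolute backward error $\zeta=e^{-c_0\ell}$ for any
constant $c_0$. By shifting the computed eigenvalues, we obtain for a given $Y$ the
exact eigendecomposition of some $\widetilde Y$ with
$Y\preceq\widetilde Y\preceq Y+2\zeta I$. Spectral computations occur in four
places.

\begin{enumerate}
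\item The matrix $B_j^{-1/2}$ can be replaced by an inverse Cholesky factor. This
only rotates the local coordinates.

\item We use $\widetilde N_j$ as $N_j$. The proofs need only
$N_j\succeq I+\sum_iu_{ji}u_{ji}^T/\tau_{ji}$ and $\tr N_j\le3n$.

\item The matrices $E$ and $C$ are built from positive parts, since $Y_-=(-Y)_+$.
The matrix $\widetilde Y_+$ dominates both $0$ and $Y$. Its trace is at most
$\tr Y_++2n\zeta$, and its rank is at most the number of eigenvalues of $Y$ above
$-2\zeta$. So $P+E\succeq0$, $B^+\succeq\Omega$ and (\ref{eq:repair}) remain true.
The rank bound for $C$ also remains true, because its proof counts all eigenvalues
above $-\gamma/8$.

\item The move of a matrix player commutes with its cumulative loss. Given the
multiplier of the trace constraint, each eigenvalue of the move solves a monotone
scalar equation. Nested bisection finds them in $\tO(d_l)$ operations. As $\Phi$ is
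$e^{-O(\ell)}$-strongly convex, we obtain a point of $\mathcal C^\pm_{jl}$ within
$e^{O(\ell)}\zeta$ of the exact move. The losses have norm $e^{O(\ell)}$, and the
regret bound holds for every sequence of losses. So for large $c_0$ this adds less
than $n/p$ to (\ref{eq:regret}).
\end{enumerate}

\end{document}
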